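# Quantifier-Free Interpolation by Counting in Presburger Arithmetic with Integer Division and Uninterpreted Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brillout, Kroening, Rümmer and Wahl showed that quantifier-free Presburger arithmetic with uninterpreted predicates or functions becomes closed under Craig interpolation once guarded quantifiers, or equivalently division by integer literals, are admitted. We give a short, self-contained and effective proof of this theorem. An interpolant for $A \wedge B$ is obtained by repeatedly substituting test terms into an arithmetic abstraction of $A$, and its correctness follows from the pigeonhole principle. No proof calculus, amalgamation or compactness argument is involved. The interpolant depends on $B$ only through the set of shared symbols and the number of times that $B$ applies them.

## 1 Introduction

An *interpolant* for an unsatisfiable conjunction $A \wedge B$ is a consequence of $A$ that contradicts $B$ and whose uninterpreted symbols are common to $A$ and $B$. Verification tools use interpolants as guesses for program invariants. These guesses are fed back to a decision procedure, so one wants a decidable logic that is *closed under interpolation*: every inconsistent pair of its sentences should have an interpolant in the same logic.

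For programs over the integers, the obvious candidate is quantifier-free Presburger arithmetic (PA) with uninterpreted predicates (UP) or functions (UF). Brillout, Kroening, Rümmer and Wahl [1] found that neither combination is closed. Their main theorem repairs the defect. If one allows quantifiers whose variable is determined by a linear equation, the resulting logics PAID+UP and PAID+UF are closed under interpolation, and interpolants can be computed [1, Cor. 7, Thm. 10]. The original proof analyses a search strategy in an interpolating sequent calculus. A later proof goes through strong amalgamation of models [3].

Our aim is to prove this theorem directly. A quantifier-free formula inspects only finitely many entries of the tables of its functions. We can therefore make $A$ true by overwriting finitely many entries of a model of $B$, and $B$ survives unless one of its own $n$ entries is changed. The interpolant asserts that there are $n+1$ ways of making $A$ true, no two of which change the same shared entry. In a model of $B$, one of these ways would have to be harmless, which is impossible if $A \wedge B$ is unsatisfiable. The only arithmetic needed is that a solvable constraint has a solution among finitely many explicit terms.

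In summary, Sects. 2, 3 and 4.1, together with Appendix A, prove the closure theorem from first principles. The proof allows arbitrary arities, nested applications, symbols local to one formula, and predicates mixed with functions. Sect. 4.2 adds two companion results of [1] on which our proof does not depend: closure fails without division, and the calculus of [1] is complete for PAID+UP.

## 2 Background

### 2.1 Presburger Arithmetic with Guards and Division

Let $x$ range over variables, $\alpha$ over integers, and $p$ and $f$ over uninterpreted predicates and functions. Constants are functions of arity zero. Terms are built from variables and integers by $t+t$, $\alpha t$ and $f(\bar t)$. The atoms are $t \doteq 0$, $t \le 0$, $\alpha \mid t$ and $p(\bar t)$, and we use the usual abbreviations. *Symbol* always means uninterpreted symbol, and an expression without symbols is *arithmetic*. All interpretations have universe $\mathbb Z$.

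A formula is *guarded* if each of its quantifiers occurs in one of the forms

$$\exists x.\,(\alpha x + t \doteq 0 \wedge \phi), \qquad \forall x.\,(\alpha x + t \not\doteq 0 \vee \phi), \tag{1}$$

where $\alpha>0$ and $x$ does not occur in $t$. PAID+UF consists of the guarded formulae without predicates. PAID+UP consists of those whose only functions are constants. Their quantifier-free parts are PA+UF and PA+UP.

A *$\div$-formula* is a quantifier-free formula whose terms may also use $t \div \alpha = \lfloor t/\alpha \rfloor$, for integer literals $\alpha>0$. As noted in [1], guards and division are interchangeable.

**Lemma 1.** *Guarded formulae can be effectively translated into equivalent $\div$-formulae, and conversely, without introducing symbols.*

*Proof.* The only possible solution of the equation in (1) is $(-t)\div\alpha$. So we can drop the quantifier and substitute this term for $x$ throughout its scope, including the guard. Conversely, an atom $\psi[t\div\alpha]$, with $t$ free of $\div$, is equivalent to $\bigvee_{0\le r<\alpha}\exists x.\,(\alpha x+r-t\doteq 0\wedge\psi[x])$ for a fresh $x$. Repeat with $\psi[x]$. □

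### 2.2 Test Terms

Division allows existential quantifiers to be eliminated by substitution. This is classical [6, 7], and Appendix A gives a short proof.

**Lemma 2 (Test terms).** *Given an arithmetic $\div$-formula $\phi(\bar x,\bar y)$, one can compute a finite set $W$ of tuples of arithmetic terms in $\bar y$, possibly containing $\div$, such that*

$$\exists\bar x.\,\phi(\bar x,\bar y)\ \equiv\ \bigvee_{\bar w\in W}\phi(\bar w,\bar y).$$

## 3 Interpolation for Uninterpreted Functions

Throughout this section, $A$ and $B$ are $\div$-formulae without variables or predicates.

### 3.1 Reading and Overwriting Cells

An *application* is a term $f(\bar t)$, possibly a constant. A *cell* is a pair $(f,\bar z)$, where $\bar z$ is a tuple of integer arguments for $f$. An interpretation $M$ is then an assignment of integers to cells. In $M$, a variable-free application $f(\bar t)$ *reads* the cell $(f,\bar t^M)$. Induction on subterms gives:

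> **Locality.** If $M'$ agrees with $M$ on every cell read in $M$ by an application occurring in $B$, then $B$ has the same truth value in $M$ and $M'$.

We describe the ways of making $A$ true by Ackermann's reduction [5]. Let $f_1(\bar s_1),\dots,f_m(\bar s_m)$ be the distinct applications occurring in $A$, at any depth. For a subexpression $X$ of $A$, let $X^*$ result from replacing each outermost application $f_i(\bar s_i)$ by a variable $x_i$. Define the arithmetic formula

$$\phi(\bar x)\ =\ A^*\ \wedge \bigwedge_{i<j,\ f_i=f_j}\big(\bar s_i^*\doteq\bar s_j^*\ \to\ x_i\doteq x_j\big).$$

Given a solution $\bar a\in\mathbb Z^m$ of $\phi$ and any interpretation $M$, let $M[\bar a]$ be obtained from $M$ by writing $a_i$ into the cell $(f_i,\bar s_i^*(\bar a))$, for each $i$. The second conjunct of $\phi$ ensures that these writes do not conflict.

**Lemma 3.** *(i) If $\bar a$ solves $\phi$, then $M[\bar a]\models A$ for every $M$. (ii) If $M\models A$, then $\phi$ has a solution $\bar a$ with $M[\bar a]=M$.*

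*Proof.* For (i), induction shows that each subterm $s$ of $A$ has the value $s^*(\bar a)$ in $M[\bar a]$. For (ii), let $a_i$ be the value of $f_i(\bar s_i)$ in $M$. □

### 3.2 Interpolation for PAID+UF

Fix a finite set $\Sigma$ of function symbols, which will be the shared ones. For a finite set $T$ of variable-free applications containing only symbols from $\Sigma$, put

$$\phi_T(\bar x)\ =\ \phi(\bar x)\ \wedge\ \bigwedge_{i=1}^m\ \bigwedge_{f_i(\bar t)\in T}\big(\bar s_i^*\doteq\bar t\ \to\ x_i\doteq f_i(\bar t)\big).$$

Thus $T$ acts as a write protection:

$$M\models\phi_T(\bar a)\quad\text{iff}\quad \bar a \text{ solves } \phi \text{, and } M[\bar a] \text{ agrees with } M \text{ on the cells that } T \text{ reads in } M. \tag{2}$$

The applications in $\phi_T$ contain no variables, so we can treat the outermost ones as the parameters $\bar y$ of Lemma 2. This yields a finite set $W_T$ of tuples of variable-free terms over $\Sigma$ such that

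$$I_T\ :=\ \bigvee_{\bar w\in W_T}\phi_T(\bar w)\ \equiv\ \exists\bar x.\,\phi_T(\bar x). \tag{3}$$

We start by protecting the constants in $\Sigma$. In each round, we additionally protect every shared cell to which one of the current test tuples would write:

$$T_0=\{\text{constants in }\Sigma\},\qquad T_{k+1}=T_k\cup\{\,f_i(\bar s_i^*(\bar w))\mid f_i\in\Sigma,\ \bar w\in W_{T_k}\}. \tag{4}$$

Write $I_k$ for $I_{T_k}$. This is a $\div$-formula over $\Sigma$, computable from $A$, $\Sigma$ and $k$. Any sets $W_T$ satisfying (3) may be used, and in examples we choose small ones.

*Example 4.* Let $A=(2c\doteq y\wedge f(c)\doteq 0)$ and $\Sigma=\{y,f\}$, where $c$ and $y$ are constants. With $x_1,x_2,x_3$ standing for $c,y,f(c)$, we have $\phi=(2x_1\doteq x_2\wedge x_3\doteq0)$. The single test tuple $(y\div2,\,y,\,0)$ suffices in every round. We get $I_0\equiv(2\mid y)$, then $T_1=\{y,f(y\div2)\}$, and

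$$I_1\ \equiv\ 2\mid y\ \wedge\ f(y\div2)\doteq0.$$

This is an interpolant for $A$ and $B=(2d\doteq y\wedge f(d)\not\doteq0)$, a formula with one application of $f$. □

One round for each shared application in $B$ is always enough.

**Theorem 5.** *Suppose that $A\wedge B$ is unsatisfiable, that $\Sigma$ contains all symbols common to $A$ and $B$, and that $B$ contains at most $n$ distinct applications of non-constant symbols from $\Sigma$. Then $A$ implies $I_n$, and $I_n\wedge B$ is unsatisfiable.*

*Proof.* The first claim follows from Lemma 3(ii), (2) and (3).

For the second, suppose that $M\models I_n\wedge B$. Let $C_k$ be the set of cells that $T_k$ reads in $M$. Let $D$ be the set of cells of $\Sigma$-symbols that the applications in $B$ read in $M$. We have $C_0\subseteq C_1\subseteq\dots\subseteq C_{n+1}$ and $|D\setminus C_0|\le n$. So there is a $k\le n$ with

$$D\cap(C_{k+1}\setminus C_k)=\emptyset .$$

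Since $T_k\subseteq T_n$, equivalence (3) shows that $I_n$ implies $I_k$. Choose $\bar w\in W_{T_k}$ with $M\models\phi_{T_k}(\bar w)$, and let $M'=M[\bar w^M]$. By Lemma 3(i), $M'\models A$.

Consider a cell on which $M$ and $M'$ differ. Its symbol occurs in $A$. If the symbol is not in $\Sigma$, it does not occur in $B$. If it is in $\Sigma$, the cell lies in $C_{k+1}$ by (4) and outside $C_k$ by (2), hence outside $D$. By locality, $M'\models B$. This contradicts the unsatisfiability of $A\wedge B$. □

Taking $\Sigma$ to be exactly the set of common symbols, and translating the input and output by Lemma 1, we obtain:

**Corollary 6.** *PAID+UF is closed under interpolation, and interpolants can be computed.*

The hypothesis of unsatisfiability can be decided by the same means. For $\Sigma=\emptyset$, the formula $I_0$ has neither symbols nor variables, and by Lemma 3 it is true exactly if $A$ is satisfiable. Apply this with $A\wedge B$ in place of $A$.

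The number of rounds in Theorem 5 cannot be lowered in general.

*Example 7.* Let $A=(0\le c\le y\wedge f(c)\doteq0)$ and $\Sigma=\{y,f\}$. In round $k$ we can use the test tuples $(j,y,0)$ with $0\le j\le k$. Then $T_k=\{y,f(0),\dots,f(k-1)\}$ and

$$I_k\ \equiv\ k\le y\ \vee\bigvee_{0\le j<k}\big(j\le y\wedge f(j)\doteq0\big).$$

For $n\ge1$, the formula $B=\big(y<n\wedge\bigwedge_{0\le j<n}f(j)\not\doteq0\big)$ contradicts $I_n$, but it is consistent with $I_{n-1}$. □

## 4 Interpolation for Uninterpreted Predicates

### 4.1 Interpolation for PAID+UP

Predicates are handled through their characteristic functions.

**Corollary 8.** *PAID+UP is closed under interpolation, and interpolants can be computed. The same holds for guarded formulae containing both predicates and functions.*

*Proof.* By Lemma 1 we may work with $\div$-formulae. In an unsatisfiable conjunction $A\wedge B$, replace each atom $p(\bar t)$ by $\chi_p(\bar t)\doteq1$, where $\chi_p$ is a fresh function. The result is still unsatisfiable, because a model of it would yield a model of $A\wedge B$ by setting $p=\chi_p^{-1}(1)$. Let $J$ be an interpolant for it from Theorem 5.

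Eliminate the new symbols from $J$, innermost first, by recursively rewriting

$$J[\chi_p(\bar t)]\ \rightsquigarrow\ \big(p(\bar t)\wedge J[1]\big)\vee\big(\neg p(\bar t)\wedge J[0]\big).$$

Every interpretation of the original symbols extends to one in which each $\chi_p$ is the characteristic function of $p$. In this extension, both translations preserve truth values. The resulting formula is therefore implied by $A$ and inconsistent with $B$. It contains only symbols common to $A$ and $B$. In particular, it contains no non-constant function if they contain none. □

This completes the proof of the closure theorem.

### 4.2 Division and Derivability

Two further theorems of [1] accompany the closure theorem. The first says that division, or its guarded equivalent, cannot be omitted. Appendix B recalls the argument.

**Theorem 9** ([1, Thm. 4 and Sect. 4.1]). *Neither PA+UP nor PA+UF is closed under interpolation.*

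The second says that PAID+UP interpolants can be found within one particular proof system. In that system, formulae are labelled $L$ or $R$ according to whether they stem from $A$ or $B$, and a derivation of $\Gamma\vdash\Delta\blacktriangleright I$ produces the interpolant $I$.

**Theorem 10** ([1, Thm. 5]). *Let $\Gamma,\Delta$ be finite sets of labelled PAID+UP sentences such that $\Gamma\vdash\Delta$ is valid when labels are ignored. Then the calculus of [1], including its two guard rules, derives $\Gamma\vdash\Delta\blacktriangleright I$ for some $I$ that is in PAID+UP up to normalisation of guards. More precisely, $I$ is a Boolean combination of predicate-free Presburger formulae and formulae $\forall\bar c.\,(\bigvee_i g_i\not\doteq0\vee\ell)$, with $\ell$ a predicate literal, each of which can be effectively rewritten into PAID+UP.*

In [1], closure is deduced from this theorem. For us it is a separate statement about the calculus, proved in Appendix C from the arithmetic rules of [2]. That proof keeps the search strategy of [1], but replaces its Integer Projection Lemma by the fact that a non-zero polynomial cannot vanish on a large grid, and its Smith normal form computation by a substitution.

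## 5 Related Work and Conclusion

**Related work.** The closure theorem is due to Brillout et al. [1], and Example 4 adapts an example of theirs. Their proof builds on an interpolating calculus for arithmetic [2]. It requires a restricted form of derivation, a termination argument for proof search, a normalisation of guards, and a second analysis for a relational encoding of functions. Our proof of closure needs none of these. We do not revisit the calculus for that encoding, or the procedure for arrays, for which [1] claims no general closure result.

The closest work, and the most economical earlier route known to us, is that of Bruttomesso, Ghilardi and Ranise [3]. They observe that integer arithmetic with division is a universal theory with quantifier elimination, and show that such theories are equality interpolating, generalising a notion of Yorsh and Musuvathi [4]. They then prove that equality interpolation is equivalent to strong sub-amalgamation, that this property passes to disjoint unions of stably infinite theories, and that it implies quantifier-free interpolation. Local function symbols and an algorithm are treated separately. Their Lemma B.3 is the abstract form of our Lemma 2, and the idea of naming shared values by test terms is already present there. Their results cover far more theories than ours. For the theorem at hand, the iteration (4) and the counting argument replace everything that follows the test terms.

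Christ, Hoenicke and Nutz [8] extract quantifier-free interpolants for linear integer arithmetic with functions from SMT proofs. Sofronie-Stokkermans [9] and Totla and Wies [10] reduce interpolation in theory extensions to a base theory by instantiating axioms over suitable finite sets of terms. Our formula $\phi_T$ is an instantiation of this kind. Rümmer [11] surveys the area.

The counting argument is adapted from the proof that the decision tree complexity of a Boolean function is at most the product of its two certificate complexities. That proof is due to Blum and Impagliazzo, Hartmanis and Hemachandra, and Tardos (see [12]). It repeatedly queries all positions of a positive certificate, each time uncovering a new position of every surviving negative one. Here, test terms allow the successive certificates to be named inside the logic.

Calvanese et al. [13] show that linear integer arithmetic with uninterpreted functions lacks *uniform* interpolants, that is, interpolants independent of $B$. Theorem 5 shows that, once the shared symbols are fixed, the dependence on $B$ can be reduced to a single number.

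**Conclusion.** Effective closure of PAID+UP and PAID+UF under interpolation follows from test terms, Ackermann's reduction and the pigeonhole principle. The sets $T_k$ can grow quickly, and we make no claim that the construction competes with proof-based procedures in practice.

## A Proof of Lemma 2: Existence of Test Terms

First let $\bar x$ be a single variable $x$. Express divisibility using $\div$, and equations using inequalities, so that every atom has the form $t\le0$. Let $\mu$ be the product of the divisors of all occurrences of $\div$ in $\phi$. For each $r\in\{0,\dots,\mu-1\}$, substitute $\mu z+r$ for $x$.

A subterm whose divisors have product $d$ then equals $\beta z+u$, where $u$ is a term in $\bar y$ and $\beta$ is an integer multiple of $\mu/d$. This follows by induction on terms, using $(\alpha\gamma z+u)\div\alpha=\gamma z+(u\div\alpha)$ for division. An atom $\beta z+u\le0$ is

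- independent of $z$ if $\beta=0$,
- equivalent to $z\le(-u)\div\beta$ if $\beta>0$,
- equivalent to the negation of $z\le(u-1)\div|\beta|$ if $\beta<0$.

So the formula depends on $z$ only through comparisons $z\le v$, where $v$ ranges over a finite set $V_r$ of terms in $\bar y$. Add $0$ to $V_r$ to make it non-empty.

Fix values for $\bar y$. No comparison changes if $z$ is replaced by the least value of a term in $V_r$ that is at least $z$ or, when there is none, by the greatest such value plus one. Hence we can take

$$W=\{\,\mu v+r,\ \ \mu(v+1)+r\ \mid\ 0\le r<\mu,\ v\in V_r\,\}.$$

For $\bar x=(\bar x',x)$, first obtain a set $U$ of test terms $u(\bar x',\bar y)$ for $x$. By induction, obtain a set $W'$ for the variables $\bar x'$ in $\bigvee_{u\in U}\phi(\bar x',u,\bar y)$. The tuples $(\bar w',u(\bar w',\bar y))$ with $\bar w'\in W'$ and $u\in U$ form the required set. If $\bar x$ is empty, take the empty tuple. □

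## B Proof of Theorem 9: Division is Necessary

We use the example and the argument of [1]. Let

$$A=(2c\doteq y\wedge p(c)),\qquad B=(2d\doteq y\wedge\neg p(d)).$$

For PA+UF, read $p(t)$ as $f(t)\doteq1$. Suppose that $I$ is an interpolant without quantifiers or division.

Interpret $p$ as empty, or $f$ as constantly zero. Each subterm of $I$ then has the value $\alpha y+\beta$ for some fixed integers $\alpha,\beta$. Choose $N>0$ larger than all these $|\beta|$, and set $y=2N$ and $c=d=N$. No subterm of $I$ has the value $N$, because $|(2\alpha-1)N|\ge N>|\beta|$.

This interpretation satisfies $B$, so it falsifies $I$. Making $p(N)$ true, or setting $f(N)=1$, makes $A$ true without changing the value of $I$. This is a contradiction. □

## C Proof of Theorem 10: Completeness of the PAID+UP Calculus

### C.1 The Rules Used

We use the following properties of the rules in [1, Figs. 4 and 5] and of the arithmetic calculus [2].

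**(R1) Decomposition.** The propositional, Skolemisation, guard, divisibility and splitting rules reduce a valid PAID+UP sequent to finitely many valid *goals*. Apart from redundant copies, a goal consists of labelled predicate atoms, and of linear equations $e\doteq0$ and inequalities $e\le0$ in the antecedent. Each such $e$ carries a partial interpolant $e^A$, initially $e$ for label $L$ and $0$ for label $R$.

**(R2) Strengthening.** The rule STRENGTHEN replaces $e\le0$ by $e\doteq0$ in one premise and by $e+1\le0$ in the other two. It changes partial interpolants only by adding integers. Thus $e^A$ contains only constants from the $L$-part, and $e-e^A$ only constants from the $R$-part. The rules in (R1) and (R2) combine interpolants by $\wedge$ and $\vee$.

**(R3) Arithmetic closure.** If the equations of a goal have no integer solution, or its equations and inequalities have no rational solution, then equation solving and Fourier–Motzkin elimination close it with a predicate-free interpolant.

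**(R4) Implied equations.** Suppose that $h\doteq0$ is an $L$-labelled equation in the succedent, and that $\alpha h+\sum_j\lambda_je_j$ is identically zero, for integers $\alpha>0$ and $\lambda_j$ and antecedent equations $e_j\doteq0$. Then IPI-RIGHT, MUL-RIGHT, RED-RIGHT and CLOSE-EQ-RIGHT close the sequent with the interpolant $g\not\doteq0$, where $g=\alpha h+\sum_j\lambda_je_j^A$. The quantifier over $L$-local constants in the last rule is vacuous, since $g=-\sum_j\lambda_j(e_j-e_j^A)$.

**(R5) Predicate consistency.** Instantiating $(p(\bar s)\wedge\bar s\doteq\bar t)\to p(\bar t)$ with a chosen label gives a branch with $p(\bar s)$ in the succedent, one with $p(\bar t)$ in the antecedent, and one for each $s_i-t_i\doteq0$ in the succedent. For label $L$, the interpolant is the disjunction of the branch interpolants, universally quantified over those constants of $\bar s,\bar t$ that were absent from the $L$-part. Label $R$ is dual. An atom occurring in both antecedent and succedent closes a branch. The interpolant is a truth value if the two labels agree, and the atom or its negation otherwise.

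### C.2 Closing a Valid Goal

A *pair* consists of an atom $p(\bar s)$ in the antecedent and an atom $p(\bar t)$ in the succedent. A valid goal has the following property:

> $(*)$ Every integer solution of its equations and inequalities satisfies $\bar s=\bar t$ for some pair.

Otherwise, making just the antecedent atoms true would give a countermodel.

By (R1), it suffices to close every goal satisfying $(*)$ with an interpolant of the stated form. Predicate-free interpolants can be rewritten into PAID+UP by Lemmas 2 and 1. We use induction on the number of inequalities.

Let $E=\{e_j\doteq0\}_j$ be the equations of the goal. If $E$ has no integer solution, apply (R3). Otherwise, one integer solution and a basis of the lattice of homogeneous integer solutions parametrise the integer solutions by $\bar z\in\mathbb Z^d$, and the rational ones by $\bar z\in\mathbb Q^d$. There are two cases.

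*Case 1: for some pair, all integer solutions of $E$ satisfy $\bar s=\bar t$.* Then so do all rational solutions. By linear algebra, there are integers $\alpha>0$ and $\lambda_{ij}$ such that each $\alpha(s_i-t_i)+\sum_j\lambda_{ij}e_j$ is identically zero.

If the two atoms have the same label, apply (R5) with that label. This introduces no quantifier. The atom branches close with truth values, and the equation branches close by splitting and (R3).

If the labels differ, let $p(\bar v)$ be the $R$-labelled atom. Apply (R5) with label $L$, and close the equation branches by (R4). Omitting a disjunct *false*, the interpolant is

$$\forall\bar c.\,\Big(\bigvee_i g_i\not\doteq0\ \vee\ \ell(\bar v)\Big),\qquad g_i=\alpha(s_i-t_i)+\sum_j\lambda_{ij}e_j^A,$$

where $\ell$ is $p$ or $\neg p$, and the constants $\bar c$ are absent from the $L$-part of the goal. We can write $g_i=\pm(\alpha v_i-w_i)$, where $w_i$ contains only constants from the $L$-part, and hence none of $\bar c$. When all $g_i$ vanish, $v_i=w_i\div\alpha$. So the interpolant is equivalent to

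$$\Big(\forall\bar c.\,\bigvee_i g_i\not\doteq0\Big)\ \vee\ \ell(\bar w\div\alpha),$$

which Lemmas 2 and 1 rewrite into PAID+UP.

*Case 2: there is no such pair.* Let $K$ be the number of pairs. For each pair, choose a difference $s_i-t_i$ that is not identically zero as an affine function of $\bar z$. The product $P(\bar z)$ of these differences is a non-zero polynomial of degree at most $K$.

Let the inequalities be $q_1\le0,\dots,q_r\le0$, viewed as conditions on $\bar z$. Let $N$ be $K+1$ times the sum of the absolute values of all coefficients of $\bar z$ in them. We claim that no $\bar z\in\mathbb Q^d$ satisfies all the inequalities $q_i+N\le0$.

If one did, every point of the grid $\lfloor\bar z\rfloor+\{0,\dots,K\}^d$ would satisfy all $q_i\le0$. By $(*)$, $P$ would vanish on this grid. But a polynomial of degree at most $K$ in each variable that vanishes on such a grid is zero. This proves the claim.

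Now apply (R2) $N$ times to each inequality, stopping on a branch as soon as a new equation appears. The resulting tree is finite, and all its goals satisfy $(*)$. Leaves with a new equation have fewer inequalities and close by induction. The other leaves contain $E$ and all $q_i+N\le0$, so they close by the claim and (R3). □
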